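# A SHARP FILL-IN THRESHOLD FOR CONSTRUCTING RATIONAL POSITIVE SEMIDEFINITE AND EUCLIDEAN DISTANCE MATRIX COMPLETIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum fill-in of a graph is the least number of new edges that make it chordal. Laurent showed that the positive semidefinite and Euclidean distance matrix completion problems can be solved in polynomial time when the graph of specified entries has fixed minimum fill-in $m$. We determine how far this extends for the problem of writing down a rational completion in binary. We construct partial matrices of order $O(m^2)$, with minimum fill-in at most $m$ and entries of $O(\log m)$ bits, which have rational completions, but only ones with $m^{\Omega(m)}$ bits. This exceeds the $2^{\Omega(m)}$ bits produced by repeated squaring. We also give a matching algorithm, which decides completability, and finds a rational completion if there is one, in time $m^{O(m)}L^{O(1)}$ on inputs of size $L$. Consequently, rational completions can be constructed in polynomial time for the graphs with $n$ nodes and minimum fill-in at most $\mu(n)$ if and only if $\mu(n)=O(\log n/\log\log n)$. No complexity assumption is used.

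**Key words.** matrix completion, positive semidefinite matrix, Euclidean distance matrix, minimum fill-in, bit model, fixed-parameter algorithm, affine plane

**AMS subject classifications.** 05C50, 15A83, 68Q17, 90C22

## 1. Introduction.

### 1.1. The completion problems.

Let $G=(V,E)$ be a graph with $n$ nodes and let $S\subseteq V$. We view a vector $a\in\mathbf Q^{S\cup E}$ as a symmetric matrix of which only some entries are known. A *psd completion* of $a$ is a positive semidefinite matrix $X=(x_{ij})$ with $x_{ii}=a_i$ for $i\in S$ and $x_{ij}=a_{ij}$ for $ij\in E$. It is a *pd completion* if $X$ is positive definite. A *distance matrix completion* of $a\in\mathbf Q^E$ is a matrix of squared Euclidean distances between $n$ points, in any dimension, that agrees with $a$ on $E$.

We use the notation of Laurent [11]. Problems **(P)** and **(D)** ask whether a psd completion, respectively a distance matrix completion, exists. Problems $(\mathbf P^{\mathbf Q})$ and $(\mathbf D^{\mathbf Q})$ ask for a rational completion, or for the statement that there is none. We work in the bit model: a rational number is given by its numerator and denominator in binary, and $L\ge n$ denotes the size of the input.

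A graph is *chordal* if all its induced circuits are triangles. The *minimum fill-in* of $G$ is the least size of a set $F$ for which $(V,E\cup F)$ is chordal. Our starting point is the main result of [11].

THEOREM 1.1 [11]. *For each fixed $m$, the four problems can be solved in polynomial time on the graphs with minimum fill-in $m$.*

The degree of the polynomial obtained in [11] grows with $m$. We ask what the true dependence on $m$ is, and how fast $m$ may grow with $n$ before Theorem 1.1 fails.

### 1.2. Earlier bounds from semidefinite programming.

Theorem 1.1 is proved by treating the entries on the added edges as the unknowns of a semidefinite program. Porkolab and Khachiyan [10, 13] showed that such a program can be solved in polynomial time, over $\mathbf R$ or over $\mathbf Q$, when the number $k$ of unknowns is fixed. For rational solutions, the exponent $O(k^4)$ of [10] was lowered to $O(k^3)$ by Safey El Din and Zhi [16]. Fomin, Golovach, Ramanujan and Saurabh [4] recently treated distance matrix completion in a prescribed dimension. In their algorithm, too, the exponent of $n$ grows with the fill-in.

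The classical lower bound is Khachiyan's system $z_1\ge2$, $z_{i+1}\ge z_i^2$ (see [14]). With $k$ unknowns, its solutions need $2^{k-1}$ bits. Pataki and Touzov [12] explain such growth by chains of inequalities with exponents at most $2$. Tarasov and Vyalyi [18] simulate arithmetic circuits by semidefinite programs, and Tanigawa [17] studies the degeneracy of completion problems through their singularity degree. We know of no earlier lower bound on the size of completions in terms of the fill-in.

### 1.3. Back to the fill-in.

An unknown entry occupies just one symmetric pair of positions in a matrix. Every minor therefore has degree at most two in each unknown. This suggests that an added edge can at most double the number of bits, so that $2^{\Theta(m)}$ would be the right order. Our main result shows that it is not.

THEOREM 1.2. *Let $q$ be a prime, and set*
$$m:=4q^2,\qquad B:=q^{\,q^2-1}=(m/4)^{(m-4)/8}.$$
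*There exist a graph $G=(V,E)$ with $O(m^2)$ nodes and minimum fill-in $m$, a pair $uv\notin E$, and a vector $a\in\mathbf Q^{V\cup E}$ with entries of $O(\log m)$ bits, such that:*

(i) *$a$ has a rational pd completion;*

(ii) *every psd completion $X$ of $a$ satisfies $0<x_{uv}<2^{-B-1}$.*

*Thus every rational psd completion has an entry whose denominator exceeds $2^B$. There is also an instance of $(D^{\mathbf Q})$, with the same bounds on its graph and entries, which has rational completions, all of them having such an entry.*

The bound is optimal up to the constant in the exponent.

THEOREM 1.3. *On graphs with minimum fill-in at most $m$, where $m\ge2$, problems $(P)$, $(P^{\mathbf Q})$, $(D)$ and $(D^{\mathbf Q})$ can be solved in time $m^{O(m)}L^{O(1)}$. The implied constants are absolute.*

Together these results give the exact range of Theorem 1.1 for the two construction problems.

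THEOREM 1.4. *Let $\mu:\mathbf N\to\mathbf N$. Restricted to the graphs with $n$ nodes and minimum fill-in at most $\mu(n)$, each of $(P^{\mathbf Q})$ and $(D^{\mathbf Q})$ can be solved in polynomial time if and only if $\mu(n)=O(\log n/\log\log n)$. For $(P^{\mathbf Q})$ this remains true when the whole diagonal is specified and a pd completion is known to exist.*

The lower bounds concern the length of the output. They do not imply that the decision problems (P) and (D) are hard.

The construction raises a number to the $q$th power about $q^2$ times in succession, using only $4q^2$ unknowns. Each $q$th power needs $q$ copies of its argument, and these must involve disjoint sets of unknowns. We attach the successive values to the points of an affine plane of order $q$ and also store their sums along lines. The value at a point can then be recovered from each line through it, and different lines use disjoint data. This use of disjoint recovery sets is familiar from majority-logic decoding and from codes for private information retrieval [3]. It makes every step of our computation involve later steps as well as earlier ones. A contraction argument shows that convex constraints nevertheless enforce the intended values to the required accuracy.

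Section 2 collects known facts. Theorem 1.2 is proved in Section 3, and Theorems 1.3 and 1.4 in Section 4. Section 5 gives consequences for conditioning and some open questions.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The principal submatrix of $X$ indexed by $J$ is $X[J]$.

### 2.1. Schur complements.

We use the following standard criterion:
$$\begin{pmatrix}A&P\\P^T&C\end{pmatrix}\succeq0\iff A\succeq0,\ \ P=AZ\text{ for some }Z,\ \text{ and } C-P^TZ\succeq0. \tag{2.1}$$
The matrix $P^TZ$ does not depend on the choice of $Z$. If $A\succ0$, the block matrix is pd exactly when the Schur complement $C-P^TA^{-1}P$ is pd.

For a rational symmetric matrix $A$, Gaussian elimination either confirms $A\succeq0$ or finds a rational $v$ with $v^TAv<0$, in polynomial time [7].

### 2.2. Distance matrices.

Let $Y$ be symmetric with zero diagonal and let $i_0$ be one of its indices. Let $\varphi_{i_0}(Y)$ be the matrix with entries $\frac12(y_{i_0i}+y_{i_0j}-y_{ij})$ for $i,j\ne i_0$. By Schoenberg's theorem (see [11, §2.3]),
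$$Y\text{ is a distance matrix}\iff\varphi_{i_0}(Y)\succeq0. \tag{2.2}$$

### 2.3. Chordal graphs.

A chordal graph has at most $n$ maximal cliques, and they can be listed in polynomial time [5]. If $G$ has minimum fill-in $m$, a set of $m$ edges making it chordal can be found in time $2^{O(m)}n^{O(1)}$ [2, 9].

THEOREM 2.1. *Consider a partial matrix whose graph is chordal.*

(i) [1, 6] *If its diagonal is specified, it has a psd (pd, distance matrix) completion if and only if its restriction to every maximal clique is psd (pd, a distance matrix).*

(ii) [11, §3] *If it is rational and has a psd (distance matrix) completion, then a rational one exists and can be found in polynomial time. In the psd case, some diagonal entries may be unspecified.*

## 3. Partial Matrices Whose Rational Completions Are All Long.

### 3.1. Diagonal constraints.

For $y\in\mathbf R^m$, let $\Delta(y)$ be the diagonal matrix indexed by $\{0,\pm1,\dots,\pm m\}$ with entry $0$ at index $0$ and entry $\pm y_i$ at index $\pm i$. A *diagonal constraint* is an inequality
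$$Q+\Delta(y)[J]\succeq0, \tag{3.1}$$
where $J$ is a nonempty set of indices and $Q$ is a rational symmetric matrix with $\|Q\|<5$. It holds *strictly* if its left side is pd. The next lemma shows that any number of such constraints can be imposed at the cost of one added edge per unknown.

LEMMA 3.1. *Consider $s\ge2m$ diagonal constraints whose solution set $\mathcal Y$ lies in $[-1,1]^m$. There exist a graph $G=(V,E)$ with $O(sm)$ nodes and minimum fill-in $m$, nonedges $u_1v_1,\dots,u_mv_m$, and $a\in\mathbf Q^{V\cup E}$ such that*
$$\mathcal Y=\{(x_{u_1v_1},\dots,x_{u_mv_m}) : X\text{ is a psd completion of }a\}.$$
*If some $y$ satisfies all the constraints strictly, then $a$ has a pd completion. If the entries of the constraint matrices have at most $\tau$ bits, those of $a$ have $O(\tau)$ bits.*

*Proof.* Let the constraints be given by $(Q_j,J_j)$ for $j=1,\dots,s$. Set $P_j:=5I-Q_j\succ0$. Let $T_j$ consist of the columns indexed by $J_j$ of the identity matrix of order $2m+1$, and define
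$$\Gamma_j(y):=2\begin{pmatrix}5I+\Delta(y)&T_jP_j\\P_jT_j^T&P_j\end{pmatrix}.$$
Up to the factor $2$, the Schur complement of the lower right block is the direct sum of $Q_j+\Delta(y)[J_j]$ and a principal submatrix of $5I+\Delta(y)$. The second summand is pd for $y\in[-1,1]^m$. Hence all the $\Gamma_j(y)$ are psd if and only if $y\in\mathcal Y$, and they are all pd if $y$ is a strict solution.

For each $i$, replace rows $i$ and $-i$ of the first block by their half sum and half difference, and do the same with the columns. Call the new indices $u_i$ and $v_i$. This congruence turns the submatrix $2\,\mathrm{Diag}(5+y_i,5-y_i)$ into
$$\begin{pmatrix}5&y_i\\y_i&5\end{pmatrix}.$$
The resulting matrix $X_j(y)$ is indexed by $U\cup W_j$, where $U:=\{0,u_1,v_1,\dots,u_m,v_m\}$ and the $W_j$ are disjoint copies of the $J_j$. It has entry $y_i$ at $u_iv_i$, and all its other entries are constant. Its submatrix on $U$ does not depend on $j$.

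Let $H$ be the chordal graph with maximal cliques $U\cup W_j$. Let $G$ be $H$ without the edges $u_iv_i$, and let $a$ consist of the constant entries of the $X_j$. The claims about completions follow from Theorem 2.1(i), and the size bounds are clear.

The minimum fill-in of $G$ is at most $m$. A chordal supergraph of $G$ that omits some $u_iv_i$ must contain every edge $ww'$ with $w\in W_j$, $w'\in W_{j'}$ and $j\ne j'$, because of the circuit $(u_i,w,v_i,w')$. There are at least $\binom s2\ge m$ such edges. So the minimum fill-in equals $m$. $\square$

### 3.2. Contractions expressed by diagonal constraints.

Let $\Omega:=[-\frac12,\frac12]^m$. A *gate* is a function on $\Omega$ of the form
$$f(r)=\alpha+c^TR(I-DR)^{-1}c,\qquad R:=\mathrm{Diag}(r),$$
where the scalar $\alpha$, the vector $c$ and the symmetric matrix $D$ are rational and satisfy
$$|\alpha|\le\tfrac12,\qquad\|c\|\le\tfrac14,\qquad\|D\|\le\tfrac12,\qquad Dc=0. \tag{3.2}$$
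The formula for $f$ is the transfer function formula of linear systems theory. The inequality $r_i\ge f(r)$ need not be convex in $r$. However, it becomes a diagonal constraint in the coordinates
$$y_i:=\frac{r_i}{1+r_i}, \tag{3.3}$$
which map $\Omega$ bijectively onto $[-1,\frac13]^m$.

LEMMA 3.2. *Let $f$ be a gate and set $\kappa:=1+\alpha-c^Tc$.*

(i) *For $r,r'\in\Omega$ we have $|f(r)-f(r')|\le\frac19\|r-r'\|_\infty$.*

(ii) *Let $r\in\Omega$, let $y$ be given by (3.3), and let $t>-1$. Then $t\ge f(r)$ if and only if*
$$\frac1\kappa\begin{pmatrix}1&c^T\\c&cc^T\end{pmatrix}+\begin{pmatrix}-1&0\\0&(I+D)^{-1}\end{pmatrix}+\mathrm{Diag}\Big(\frac t{1+t},-y_1,\dots,-y_m\Big)\succeq0. \tag{3.4}$$
*Moreover, $t>f(r)$ if and only if this matrix is pd.*

(iii) *For $t=r_i$, and for $t=0$, inequality (3.4) is a diagonal constraint on $y$.*

*Proof.* (i) Since $R(I-DR)^{-1}=(I-RD)^{-1}R$, we have
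$$f(r)-f(r')=c^T(I-RD)^{-1}(R-R')(I-DR')^{-1}c.$$
Both inverses have norm at most $\frac43$, and $(\frac14\cdot\frac43)^2=\frac19$.

(ii) Set $A:=I+D$, $Y:=\mathrm{Diag}(y)$ and $M:=A^{-1}-Y$. As $A^{-1}\succeq\frac23I$ and $Y\preceq\frac13I$, the matrix $M$ is pd. From $R=(I-Y)^{-1}Y$ we obtain $I-RD=(I-Y)^{-1}MA$. Therefore
$$(I-RD)^{-1}R=A^{-1}M^{-1}Y=A^{-1}M^{-1}A^{-1}-A^{-1}.$$
Since $Ac=c$, this gives
$$1+f(r)=\kappa+\theta,\qquad\text{where }\theta:=c^TM^{-1}c\ge0\text{ and }\kappa\ge\tfrac7{16}.$$
The lower right block in (3.4) is $M+cc^T/\kappa\succ0$, and $c^T(M+cc^T/\kappa)^{-1}c=\kappa\theta/(\kappa+\theta)$. The Schur complement of this block is thus
$$\frac1\kappa-\frac1{1+t}-\frac{\theta}{\kappa(\kappa+\theta)}=\frac1{1+f(r)}-\frac1{1+t},$$
which has the sign of $t-f(r)$.

(iii) The last term of (3.4) is $\Delta(y)[J]$ with $J=\{i,-1,\dots,-m\}$, respectively $J=\{0,-1,\dots,-m\}$. The sum of the first two terms has norm at most $\frac{17}7+2<5$. $\square$

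### 3.3. Taking powers in an affine plane.

Let $q$ be a prime. Let $\Pi=\{p_1,\dots,p_{q^2}\}$ be the set of points of $\mathbf F_q^2$, in any order, and let $\Lambda$ be the set of its $q^2$ nonvertical lines. Each line has $q$ points, each point is on $q$ lines of $\Lambda$, and two distinct lines share at most one point.

Set $\varepsilon:=1/(8q)$ and define $\rho:\Pi\cup\Lambda\to(0,\frac14]$ by
$$\rho(p_1):=\tfrac14,\qquad\rho(p_{k+1}):=2\varepsilon\big(2\varepsilon^3\rho(p_k)\big)^q,\qquad\rho(\ell):=\varepsilon^2\sum_{p\in\ell}\rho(p)\quad(\ell\in\Lambda).$$
Write $\bar p:=p_{q^2}$ and $\eta:=\rho(\bar p)$. Since $\rho(p_{k+1})\le\rho(p_k)^q$, we have
$$0<\eta\le4^{-B}. \tag{3.5}$$

We index the $m=4q^2$ coordinates by the pairs $(w,\sigma)$ with $w\in\Pi\cup\Lambda$ and $\sigma=\pm1$. Define $r^*\in\Omega$ by
$$r^*(w,\sigma):=\sigma\rho(w).$$
This point has very long coordinates, but it is a fixed point of gates with short coefficients.

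LEMMA 3.3. *For each coordinate $i$ there is a gate $f_i$ with $f_i(r^*)=r_i^*$, for which the constant matrices in (3.4) have entries of $O(\log q)$ bits.*

*Proof.* For $i=(p_1,\sigma)$, take $\alpha=\sigma/4$, $c=0$ and $D=0$. For $i=(\ell,\sigma)$ with $\ell\in\Lambda$, take $\alpha=0$ and $D=0$, and let $c$ equal $\varepsilon$ on the coordinates $(p,\sigma)$ with $p\in\ell$ and zero elsewhere. In both cases the claims are immediate.

Now let $i=(p_{k+1},\sigma)$, and let $\ell_1,\dots,\ell_q\in\Lambda$ be the lines through $p_k$. Let $S_j\subseteq\Pi\cup\Lambda$ consist of the line $\ell_j$ itself and its $q-1$ points other than $p_k$. The sets $S_1,\dots,S_q$ are pairwise disjoint. Define vectors $g_j,h_j\in\mathbf Q^m$, supported on $S_j\times\{\pm1\}$, by
$$g_j(w,\pm1):=1\quad(w\in S_j),\qquad h_j(\ell_j,\pm1):=\pm1,\qquad h_j(p,\pm1):=\mp\varepsilon^2\quad(p\in\ell_j\setminus\{p_k\}).$$
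These $2q$ vectors are pairwise orthogonal. Their norms do not depend on $j$ and are at most $\sqrt{2q}$.

Let $R^*:=\mathrm{Diag}(r^*)$. The contributions of the two signs cancel in $g_j^TR^*g_j$ and in $h_j^TR^*h_j$, so both are zero. Products involving two different indices $j$ vanish because the supports are disjoint. The only remaining products are
$$g_j^TR^*h_j=2\Big(\rho(\ell_j)-\varepsilon^2\sum_{p\in\ell_j\setminus\{p_k\}}\rho(p)\Big)=2\varepsilon^2\rho(p_k)=:\omega. \tag{3.6}$$

Take $\alpha:=0$ and
$$c:=\varepsilon(g_1+\sigma h_q),\qquad D:=\varepsilon\sum_{j=1}^{q-1}\big(h_jg_{j+1}^T+g_{j+1}h_j^T\big).$$
By orthogonality, $Dc=0$ and $\|c\|^2\le4q\varepsilon^2\le\frac1{16}$. The summands of $D$ act on pairwise orthogonal planes. Hence the nonzero eigenvalues of $D$ are $\pm\lambda$, where $\lambda:=\varepsilon\|g_1\|\|h_1\|\le\frac14$. So (3.2) holds.

With the convention $g_{q+1}=h_0=0$, the products computed above give
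$$DR^*g_j=\varepsilon\omega\,g_{j+1},\qquad DR^*h_j=\varepsilon\omega\,h_{j-1}.$$
Summing the geometric series, we find
$$(I-DR^*)^{-1}c=\varepsilon\sum_{j=1}^q\Big((\varepsilon\omega)^{j-1}g_j+\sigma(\varepsilon\omega)^{q-j}h_j\Big).$$
On multiplying by $c^TR^*$, only the terms in $g_q$ and $h_1$ survive. Thus
$$f_i(r^*)=2\sigma\varepsilon^2\omega(\varepsilon\omega)^{q-1}=2\sigma\varepsilon\big(2\varepsilon^3\rho(p_k)\big)^q=r_i^*.$$

Finally, $\varepsilon^{-3}c$ and $\varepsilon^{-3}D$ have integer entries of absolute value $q^{O(1)}$, and $\lambda^2$ is a rational number with $O(\log q)$ bits. Since $D^3=\lambda^2D$, we have
$$(I+D)^{-1}=I-\frac{D-D^2}{1-\lambda^2}.$$
The bound on the entries in (3.4) follows. $\square$

### 3.4. Forcing the fixed point.

The inequalities $r_i\ge f_i(r)$ control the coordinates from below. To control them from above, we bound the sums $r(w,1)+r(w,-1)$, which vanish at $r^*$. We leave a slack proportional to $\eta$, so that strict solutions exist.

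Set $\gamma:=25/144$ and consider the following system in $r\in\Omega$:
$$r_i\ge f_i(r)\qquad\text{for every coordinate }i, \tag{3.7}$$
$$r(w,1)+r(w,-1)+\gamma\,r(\bar p,-1)\le0\qquad\text{for every }w\in\Pi\cup\Lambda. \tag{3.8}$$

LEMMA 3.4. *Some interior point of $\Omega$ satisfies (3.7) and (3.8) strictly. Every solution $r\in\Omega$ satisfies $\|r-r^*\|_\infty<\eta/4$.*

*Proof.* Add a small $t>0$ to every coordinate of $r^*$. By Lemmas 3.2(i) and 3.3, each inequality (3.7) then holds with slack at least $8t/9$. The left side of (3.8) becomes $2t+\gamma(t-\eta)$, which is negative for small $t$. This proves the first claim.

Let $r\in\Omega$ be a solution, and set $e:=r-r^*$ and $\delta:=\|e\|_\infty$. By (3.7),
$$e_i\ge f_i(r)-f_i(r^*)\ge-\delta/9\qquad\text{for all }i.$$
By (3.8), $e(w,1)+e(w,-1)\le\gamma(\eta+\delta)$ for all $w$. Combining the two bounds, we get $|e_i|\le\delta/9+\gamma(\eta+\delta)$ for all $i$. Hence $\delta\le\frac{41}{144}\delta+\frac{25}{144}\eta$, and so $\delta\le\frac{25}{103}\eta<\eta/4$. $\square$

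*Proof of Theorem 1.2.* Each inequality (3.8) is a positive multiple of an inequality $f(r)\le0$, where $f$ is a gate with $\alpha=0$ and $D=0$. For $w\ne\bar p$, give $c$ the entries $\frac{12}{100},\frac{12}{100},\frac5{100}$ on the three coordinates involved. For $w=\bar p$, give it the entries $\frac{12}{100},\frac{13}{100}$ on $(\bar p,1),(\bar p,-1)$, using $12^2+5^2=13^2$.

Pass to the coordinates (3.3). The condition $r\in\Omega$ becomes the $2m$ diagonal constraints $1+y_i\ge0$ and $\frac13-y_i\ge0$. In their presence, Lemma 3.2 turns (3.7) and (3.8) into $3m/2$ further diagonal constraints. All coefficients have $O(\log m)$ bits, and Lemma 3.4 provides a strict solution.

Apply Lemma 3.1, and let $uv$ be the nonedge belonging to the coordinate $(\bar p,1)$. The vector $a$ has a pd completion. Perturbing the unspecified entries gives a rational one, which proves (i).

Any psd completion $X$ yields a solution $r\in\Omega$ of (3.7) and (3.8) with
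$$x_{uv}=\frac{r(\bar p,1)}{1+r(\bar p,1)}.$$
By Lemma 3.4, $\frac34\eta<r(\bar p,1)<\frac54\eta$. Using (3.5) and $B\ge8$, we obtain $0<x_{uv}<\frac54\,4^{-B}<2^{-B-1}$. This proves (ii).

For distance matrices, add a node $i_0$ adjacent to all others, which does not change the minimum fill-in. Prescribe the value $a_i$ on $i_0i$ and the value $a_i+a_j-2a_{ij}$ on $ij\in E$. By (2.2), $\varphi_{i_0}$ is a bijection from the distance matrix completions onto the psd completions of $a$, and it preserves rationality in both directions. The $uv$ entry of a distance matrix completion equals $10-2x_{uv}$. It lies strictly between $10-2^{-B}$ and $10$, so if it is rational its denominator exceeds $2^B$. $\square$

## 4. An Algorithm Matching the Lower Bound.

As in [11], we take the entries on the added edges as unknowns. We first show that the resulting matrix inequalities can be shrunk to order $O(m)$. We then bound the size of their solutions, independently of the number of inequalities, and apply the ellipsoid method.

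Let $d\ge2$ and $\tau\ge1$. A *$(d,\tau)$-system* is a finite family of inequalities $A_j(z)\succeq0$ in $k\le d$ unknowns. Here each $A_j$ is a symmetric matrix of order at most $d$, whose entries are affine functions of $z$ with integer coefficients of absolute value at most $2^\tau$.

### 4.1. Reduction to small matrices.

LEMMA 4.1. *Suppose we are given an instance of $(P)$ or $(D)$ and a set $F$ of at most $m$ edges for which $H:=(V,E\cup F)$ is chordal. In polynomial time one can either conclude that there is no completion, or construct a $(2m+2,L^{O(1)})$-system that has a real (rational) solution exactly when the instance has a real (rational) completion. A rational solution can be turned into a rational completion in time polynomial in its length and in $L$.*

*Proof.* Consider (P) first. Put an unknown on each edge of $F$, and one common unknown $z_0$ in all unspecified diagonal positions. This gives a partial matrix $x(z)$ with graph $H$. For every maximal clique $K$ of $H$, impose
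$$x(z)[K\cap S]\succeq0,\qquad x(z)[(K\cap S)\cup\{i\}]\succeq0\quad(i\in K\setminus S). \tag{4.1}$$
A completion gives a solution of (4.1), once its unspecified diagonal entries are raised to a common value.

Conversely, let $z$ satisfy (4.1). By (2.1), each column of $x(z)[K]$ indexed by $K\setminus S$, restricted to $K\cap S$, lies in the range of $x(z)[K\cap S]$. By (2.1) again, all the matrices $x(z)[K]$ become psd when $z_0$ is increased sufficiently. Thus $a$, extended by the values of $z$ on $F$, is completable by Theorem 2.1(i). If $z$ is rational, Theorem 2.1(ii) produces a rational completion.

In each matrix of (4.1), at most $2m+1$ rows contain an unknown. Apply (2.1), with $C$ indexed by these rows. The blocks $A$ and $P$ are constant, so the first two conditions can be checked, and $Z$ computed, in polynomial time. What remains is an inequality of order at most $2m+1$. Clearing denominators gives the required system.

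For (D), put unknowns on $F$ and impose $\varphi_{i_0}(x(z)[K])\succeq0$ for every maximal clique $K$. Choose $i_0\in K$ incident with no edge of $F$, if possible; then at most $2m$ rows contain an unknown. If this is not possible, then $|K|\le2m$, and any $i_0\in K$ will do. We conclude as before, using (2.2) and Theorem 2.1. $\square$

### 4.2. The size of solutions.

We need the case of one quantifier block in Renegar's theorem.

THEOREM 4.2 [15, Theorem 1.2]. *Let $\Phi(u,w)$, with $u\in\mathbf R^r$ and $w\in\mathbf R^l$, be a Boolean combination of sign conditions on $s$ integer polynomials of degree at most $d\ge2$, with coefficients of at most $\tau$ bits. Then $\exists u\,\Phi(u,w)$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $w$ of degree $(sd)^{O(r)}$, with coefficients of $(\tau+l)(sd)^{O(r)}$ bits.*

LEMMA 4.3. *Let $\mathcal K\subseteq\mathbf R^k$ be the solution set of a $(d,\tau)$-system, where $k\ge1$.*

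(i) *The projection of $\mathcal K$ that deletes $r<k$ coordinates is described by sign conditions on finitely many nonzero integer polynomials of degree $d^{O(r+1)}$, with coefficients of $\tau d^{O(r+1)}$ bits.*

(ii) *If $\theta$ is a finite nonzero endpoint of the projection of $\mathcal K$ on one coordinate, then $\big|\log|\theta|\big|\le\tau d^{O(k)}$.*

(iii) *If $\mathcal K\neq\emptyset$, then it contains a point with $\|z\|_\infty\le2^{\tau d^{O(k)}}$.*

*Proof.* The matrix $A_j(z)$ is psd exactly when all coefficients of $\det(tI+A_j(z))$, as a polynomial in $t$, are nonnegative. This gives at most $d$ polynomial conditions on $z$, of degree at most $d$ and with coefficients of $\tau d^{O(1)}$ bits. This settles (i) for $r=0$.

For $r\ge1$, apply Helly's theorem in the fibers. A point belongs to the projection if and only if every $r+1$ or fewer of the inequalities have a common solution above it. Each of these conditions involves at most $d^2$ polynomials, and Theorem 4.2 gives (i).

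An endpoint as in (ii) is a root of one of the polynomials from (i), so Cauchy's bound on roots applies. For (iii), add an unknown $t$ and the inequalities $-t\le z_i\le t$, and apply (ii) to the least feasible $t$. $\square$

Define the *size* of a rational vector as the least integer $b\ge1$ such that the vector can be written over a common denominator using integers of absolute value at most $2^b$. The next proof descends through rational affine subspaces, as in [16]. We make the cost of each step depend on the number of dimensions it removes.

LEMMA 4.4. *If a $(d,\tau)$-system in $k$ unknowns has a rational solution, then it has one of size at most $\tau d^{Ck}$, where $C$ is an absolute constant.*

*Proof.* We use induction on $k$; the case $k=0$ is trivial. Let $\mathcal K$ be the solution set. The constants implied below do not depend on $C$.

Suppose first that $\mathcal K$ has nonempty interior. By Lemma 4.3(iii) and convexity, so does $\mathcal K':=\mathcal K\cap[-N,N]^k$ for some integer $N\le2^{\tau d^{O(k)}}$. Consider the system in $(z,t)$ given by
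$$t\ge0,\qquad z\in\mathcal K',\qquad z+te_i\in\mathcal K'\quad(i=1,\dots,k),$$
where the $e_i$ are the unit vectors. Its largest feasible value $t^*$ of $t$ is positive. By Lemma 4.3(ii), $t^*\ge2^{-\tau d^{O(k)}}$. Hence $\mathcal K'$ contains an axis-parallel cube of side $t^*/k$, and therefore a dyadic point of size $\tau d^{O(k)}$. This suffices if $C$ is large enough.

Suppose now that $\mathcal K$ has dimension $k-r$ with $r\ge1$. Reorder the coordinates as $z=(u,w)$, with $u\in\mathbf R^r$, so that the affine hull of $\mathcal K$ is given by equations $u_i=\phi_i(w)$ with real affine functions $\phi_i$.

Fix $i$ and project $\mathcal K$ on $(u_i,w)$. The image has empty interior, so each of its points is a zero of one of the polynomials from Lemma 4.3(i). The image also contains a relatively open part of the hyperplane $u_i=\phi_i(w)$. Hence one of these polynomials, say $h$, is divisible by $u_i-\phi_i(w)$. Only $r-1$ coordinates were deleted, so $h$ has degree $d^{O(r)}$ and coefficients of $\tau d^{O(r)}$ bits.

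The field automorphisms of $\mathbf C$ fix $h$. Thus $\phi_i$ has finitely many distinct conjugates $\phi_i^{(1)},\dots,\phi_i^{(\nu)}$, where $\nu\le\deg h$, and
$$g:=\prod_{j=1}^\nu\big(u_i-\phi_i^{(j)}(w)\big)$$
is a rational polynomial dividing $h$. By Gelfond's inequality [8, Proposition B.7.3], the largest absolute value of a coefficient of the primitive integer multiple of $g$ is at most $\exp(k\deg h)$ times that of $h$. Set
$$\psi_i:=\frac1\nu\sum_{j=1}^\nu\phi_i^{(j)}.$$
The polynomial $g$ is monic in $u_i$, and its coefficient of $u_i^{\nu-1}$ is $-\nu\psi_i$. So the coefficients of $\psi_i$ form a rational vector of size $\tau d^{O(r)}$.

A rational point of $\mathcal K$ satisfies every conjugate of the equation $u_i=\phi_i(w)$, and therefore satisfies $u_i=\psi_i(w)$. Substitute $u=\psi(w)$ in the system and clear denominators. We obtain a $(d,\tau d^{O(r)})$-system in $k-r$ unknowns which has a rational solution. By induction it has a solution $w$ of size at most $\tau d^{O(r)+C(k-r)}$. The point $(\psi(w),w)\in\mathcal K$ obeys a bound of the same form, which is at most $\tau d^{Ck}$ if $C$ is large enough. $\square$

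### 4.3. Solving the system.

PROPOSITION 4.5. *Given a $(d,\tau)$-system of $s$ inequalities, one can do each of the following in time $d^{O(d)}(s\tau)^{O(1)}$: find a rational solution or determine that there is none; decide whether there is a real solution.*

*Proof.* Let $\mathcal P$ be the convex hull of the rational solutions of size at most $b:=\tau d^{Ck}$. By Lemma 4.4, $\mathcal P$ is empty exactly when there is no rational solution. As a polytope with vertices of size at most $b$, it can be described by linear inequalities of $(kb)^{O(1)}$ bits each [7, Lemma 6.2.4]. Given such a bound and a strong separation oracle, the ellipsoid method finds a rational point of a polyhedron, or shows it to be empty, in oracle-polynomial time. Full dimension is not required [7, Theorem 6.4.1].

Run this method on $\mathcal P$, answering a query $z$ as follows. If $z$ solves the system, stop and output $z$. Otherwise, find $j$ and a rational $v$ with $v^TA_j(z)v<0$. The inequality $v^TA_j(\cdot)v\ge0$ then separates $z$ from $\mathcal P$; if its left side is constant, the system is infeasible and we stop. All the answers given are valid for $\mathcal P$, which proves the first claim.

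For real solutions, let $N$ be an integer bound from Lemma 4.3(iii), and consider the system
$$\|z\|_\infty\le N,\qquad t\ge0,\qquad A_j(z)+tI\succeq0\quad\text{for all }j.$$
The least feasible $t$ is attained, and it is zero exactly when the original system is feasible. Otherwise, by Lemma 4.3(ii), it exceeds $2^{-\beta}$ for a known integer $\beta=\tau d^{O(d)}$. Fix $t:=2^{-\beta}$. If the original system is infeasible, so is the resulting system in $z$. If it is feasible, the resulting system holds at all points of the box close to a solution, and so at a rational point. The first claim distinguishes the two cases. $\square$

*Proof of Theorem 1.3.* Find $F$ as in Section 2.3, and apply Lemma 4.1 and Proposition 4.5. $\square$

*Proof of Theorem 1.4.* If $m=O(\log n/\log\log n)$, then $m^{O(m)}=n^{O(1)}$, and Theorem 1.3 applies.

Otherwise, $\mu(n)\log\log n/\log n\to\infty$ along some sequence of values of $n$. Set $m:=\min(\mu(n),\lfloor\log n\rfloor)$. Along this sequence, $m\log m/\log n\to\infty$. By Bertrand's postulate, for large $n$ in the sequence there is a prime $q$ with $m/4\le4q^2\le m$. The instances of Theorem 1.2 for this $q$ have $O(\log^2n)$ nodes.

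Add isolated nodes, with diagonal entry $1$ in the psd case, until there are $n$ nodes. The padded instances have size $n^{O(1)}$ and minimum fill-in at most $\mu(n)$. They have rational completions, which can be taken pd in the psd case. Every rational completion has at least $q^{q^2-1}=m^{\Omega(m)}$ bits, and this is not bounded by any polynomial in $n$. $\square$

## 5. Further Consequences and Open Questions.

### 5.1. Conditioning and unspecified diagonal entries.

Theorem 1.2(ii) applies to all real completions, so it also limits numerical methods. Part (iii) below concerns the value that must be assigned to an unspecified diagonal entry. For chordal graphs, a value with polynomially many bits always suffices [11, proof of Theorem 3.5].

COROLLARY 5.1. *Let $m$ and $B$ be as in Theorem 1.2. Each of the following properties holds for some partial matrix of order $O(m^2)$, with minimum fill-in at most $m$ and entries of $O(\log m)$ bits.*

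(i) *It has a pd completion, but every pd completion has an eigenvalue below $2^{-B}$.*

(ii) *It has no psd completion, but it acquires a pd completion when one entry is changed by less than $2^{-B}$.*

(iii) *It has a pd completion and just one unspecified diagonal entry, and this entry exceeds $2^B$ in every psd completion.*

*Proof.* Let $a$ and $uv$ be as constructed in Section 3.

(i) Take $a$ itself. If a completion $X$ had least eigenvalue at least $x_{uv}$, then replacing $x_{uv}$ by $0$ would leave it psd. This contradicts Theorem 1.2(ii).

(ii) Extend $a$ by the entry $a_{uv}:=0$.

(iii) Recall that $a_u=a_v=5$. Add two nodes $w$ and $t$, with
$$a_w=10,\qquad a_{uw}=a_{vw}=5,\qquad a_{ut}=a_{vt}=0,\qquad a_{wt}=1,$$
and leave all other new entries unspecified. The graph $H$ of Lemma 3.1 remains chordal when the clique $\{u,v,w,t\}$ is attached to it.

In a pd completion of the original $a$ we have $0<x_{uv}<5$. For this value, the submatrix on $\{u,v,w\}$ is pd, since the Schur complement of its block on $\{u,v\}$ is $10-50/(5+x_{uv})>0$. For large $x_{tt}$ the new clique is therefore pd, and Theorem 2.1(i) gives a pd completion.

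Finally, let $X$ be any psd completion and set $b:=e_w-e_u-e_v$. Then $b^TXb=2x_{uv}$ and $b^TXe_t=1$. By the Cauchy–Schwarz inequality, $x_{tt}\ge1/(2x_{uv})>2^B$. $\square$

### 5.2. Open questions.

For inputs of size polynomial in $m$, the worst-case length of a shortest rational completion lies between $m^{(1/8-o(1))m}$ and $m^{O(m)}$. We have not tried to optimize either constant, and the correct one is unknown to us.

Theorem 1.4 leaves open whether the decision problems (P) and (D) are polynomial beyond the threshold, for instance for minimum fill-in $O(\log n)$. By Corollary 5.1(ii), deciding completability up to a perturbation of the data by $2^{-L^{O(1)}}$ would not be enough in that range.

Finally, our algorithm relies on convexity, and so does not cover distance matrix completion in a prescribed dimension. We do not know whether the exponent of $n$ in the algorithm of [4] can be made independent of the fill-in.

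## REFERENCES

[1] M. Bakonyi and C.R. Johnson. *The Euclidian distance matrix completion problem.* SIAM Journal on Matrix Analysis and Applications, 16:646–654, 1995.

[2] L. Cai. *Fixed-parameter tractability of graph modification problems for hereditary properties.* Information Processing Letters, 58:171–176, 1996.

[3] A. Fazeli, A. Vardy, and E. Yaakobi. *Codes for distributed PIR with low storage overhead.* In IEEE International Symposium on Information Theory, 2015.

[4] F.V. Fomin, P.A. Golovach, M.S. Ramanujan, and S. Saurabh. *Algorithms for Euclidean distance matrix completion: exploiting proximity to triviality.* arXiv:2603.19447, 2026.

[5] M.C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs.* Academic Press, 1980.

[6] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz. *Positive definite completions of partial Hermitian matrices.* Linear Algebra and its Applications, 58:109–124, 1984.

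[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[8] M. Hindry and J.H. Silverman. *Diophantine Geometry: An Introduction.* Springer, 2000.

[9] H. Kaplan, R. Shamir, and R.E. Tarjan. *Tractability of parameterized completion problems on chordal, strongly chordal, and proper interval graphs.* SIAM Journal on Computing, 28:1906–1922, 1999.

[10] L. Khachiyan and L. Porkolab. *Computing integral points in convex semi-algebraic sets.* In 38th Annual Symposium on Foundations of Computer Science, pages 162–171, 1997.

[11] M. Laurent. *Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems.* SIAM Journal on Matrix Analysis and Applications, 22:874–894, 2000.

[12] G. Pataki and A. Touzov. *How do exponential size solutions arise in semidefinite programming?* arXiv:2103.00041, 2021.

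[13] L. Porkolab and L. Khachiyan. *On the complexity of semidefinite programs.* Journal of Global Optimization, 10:351–365, 1997.

[14] M.V. Ramana. *An exact duality theory for semidefinite programming and its complexity implications.* Mathematical Programming, 77:129–162, 1997.

[15] J. Renegar. *On the computational complexity and geometry of the first-order theory of the reals, Parts I–III.* Journal of Symbolic Computation, 13:255–352, 1992.

[16] M. Safey El Din and L. Zhi. *Computing rational points in convex semi-algebraic sets and SOS decompositions.* arXiv:0910.2973, 2009.

[17] S. Tanigawa. *Singularity degree of the positive semidefinite matrix completion problem.* arXiv:1603.09586, 2016.

[18] S.P. Tarasov and M.N. Vyalyi. *Semidefinite programming and arithmetic circuit evaluation.* Discrete Applied Mathematics, 156:2070–2078, 2008.
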